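# Tournament Positioning Can Be Less Accurate Than Random Positioning in Hierarchical Pursuit Learning Automata

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The hierarchical discretized pursuit nonlinear (HDPN) automaton tries each of its $r$ actions $Z$ times and then places them on a binary tree as players are seeded in a knockout tournament. We ask which placement is the most accurate. Our results are asymptotic: $r\to\infty$, the resolution is proportional to $r^2$, and $(\ln r)^6\le Z\le r^{1/4}$. The two highest reward probabilities are fixed distinct numbers in $(0,1)$, and the others are bounded away from zero. When all suboptimal actions are equally good, tournament positioning errs $\Theta(\sqrt Z)$ times as often as random positioning, and no positioning is worse by more than a constant factor. A new algorithm, escort positioning, divides the error of random positioning by at least $\exp(c\sqrt{Z\ln r})$ in every environment of the class. Apart from the value of $c$, this gain is the best possible in the worst case.**

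*Index Terms*—**Hierarchical learning automaton, pursuit algorithm, positioning algorithm, tournament seeding, error probability**

## I. Introduction

A learning automaton repeatedly selects an action, receives a reward or a penalty, and tries to settle on the action that is rewarded most often. A pursuit automaton [2] estimates the reward probabilities and shifts its selection probabilities toward the highest estimate. A hierarchical automaton [3] handles many actions by arranging small automata in a tree.

Papadimitriou [1] combined these ideas in the HDPN automaton and added a *positioning algorithm*. The actions are ranked in a trial period and assigned to the leaves by the usual seeding rule of knockout tournaments. In [1] this rule is described as optimal, and as superior to random positioning even when the trial estimates are poor. A simulation with 16 actions supports the rule, but neither statement is proved.

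Later work repaired the epsilon-optimality proofs for pursuit automata [4], [5], analyzed their finite-time behavior [6], and introduced further hierarchical schemes [7], [8]. The closest work is that of Omslandseter, Jiao, and Oommen [9], who order the leaves by preliminary estimates to gain speed. Seeded and random draws have also been compared for ordinary knockout tournaments [10], [11], where a loser never returns. In the HDPN an excluded action can return, and our results depend on this difference. To our knowledge, no earlier work determines how much accuracy a positioning computed from trial data can provide.

We answer this question for many actions, quadratic resolution, and a moderately long trial period, as specified in Section III. Both statements of [1] turn out to fail in this regime. We then give an algorithm that does beat random positioning in every environment of the class, and whose worst-case gain has the optimal order.

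Section II describes the automaton and the positioning algorithms, and Section III fixes the assumptions. The theorems are stated in Section IV and compared in Section V. Section VI concludes, and the Appendix contains the proofs.

## II. The Positioning Problem

### A. The Automaton

There are $r=2^N$ actions. Each is first tried $Z$ times, and its number of rewards is its *score*. Its rank by decreasing score, with ties broken uniformly at random, is its *seed*. The actions are then placed on the leaves of a complete binary tree, whose internal nodes are two-action subautomata.

At every iteration the subautomata select a leaf, and the estimate of that action is updated. The action with the highest estimate is the *leader*. After a reward, each subautomaton on the path to the leader moves one step toward it. We call this a *push* to the leader.

A subtree is *frozen* when its parent selects it with probability zero. Its members keep their estimates, and it is released if one of them receives a push.

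### B. Three Existing Positionings

*Tournament positioning* [1] pairs seed $i$ with seed $r+1-i$. Each pair is represented by its better seed, and the rule is repeated on the representatives. Consequently, if $U$ is the sibling of the $2^j$-leaf subtree containing seed 1, then the best seed in $U$ is $r/2^j$.

*Random positioning* uses a uniformly random assignment. *Sorted positioning* places seeds $1,\dots,r$ from left to right.

### C. The Actions at Risk

The following heuristic motivates the theorems. Suppose that all suboptimal actions have reward probability $d$. The first leader freezes its nearest neighbors before they have been selected more than a few times.

A frozen action whose estimate is well above $d$ is in little danger, because the leaders' estimates fall toward $d$ and it is then released. A frozen action whose estimate is well below $d$ is very unlikely to be optimal. Errors therefore come from actions with estimates close to $d$, which are the *median* seeds.

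Tournament positioning puts the two median seeds in the same four-leaf subtree as seed 1. Random positioning puts such an action there only with probability of order $1/\sqrt Z$.

### D. Escort Positioning

The new algorithm surrounds the likely leaders with the lowest seeds only.

*Step 1:* Set $K=2^{\lfloor N/4\rfloor}$. Call the subtrees with $K$ leaves *blocks*.

*Step 2:* Place seeds $1,\dots,K$, the *principals*, in $K$ different blocks.

*Step 3:* Fill these blocks with the last $K^2-K$ seeds, the *escorts*.

*Step 4:* Place the remaining seeds on the remaining leaves in any order.

Like the rule of [1], this requires only a sort of the scores.

## III. Formal Definitions

1) *The subautomata.* Let $n$ be the resolution of the top subautomaton, and let $m=n/r$. Leaves have height 0. As in [1], the resolution is halved from each level to the next. The state at height $h$ is therefore an integer counter in $[-m_h,m_h]$, initially zero, where $m_h=2^{h-1}m$. A push moves it one step unless it would leave this range. If the counter, measured toward a child, equals $xm_h$, that child is selected with probability
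$$g(x)=\begin{cases}\tfrac12(1+x)^\alpha,&-1\le x\le0,\\[2pt] 1-\tfrac12(1-x)^\alpha,&0\le x\le1.\end{cases}$$
We allow any fixed $\alpha\in(0,1]$; the value in [1] is $0.01$.

2) *Convergence.* Estimates are sample means that include the trial period. Ties for the lead go to the better seed. The automaton stops when the leader has selection probability one, and this action $w$ is the *winner*. Stopping is almost sure. Indeed, after any push the leader has positive probability, and $n$ consecutive rewarded selections of it force convergence. The chance of such a run is bounded below over all states.

3) *Positioning algorithms.* A positioning algorithm is any rule, possibly randomized, that assigns seeds to leaves on the basis of the sorted scores. It may know all parameters, including the list of reward probabilities, but not which action holds which seed.

4) *Environments.* Fix $0<a<d<q<1$. The class $\mathcal E$ consists of the stationary environments with reward probabilities
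$$d_1=q,\qquad d_2=d\ge d_3\ge\dots\ge d_r\ge a.$$
The *slippage* environment, classical in ranking and selection [12], has $d_2=\dots=d_r=d$. The *equally spaced* environment, of the kind simulated in [1], has $d_2,\dots,d_r$ equally spaced from $d$ to $a$. The *two-contender* environment has $d_3=\dots=d_r=a$.

5) *The regime.* Fix $\kappa=2^k$ for some integer $k$ of either sign. Throughout, $r$ is sufficiently large and
$$n=\kappa r^2,\qquad(\ln r)^6\le Z\le r^{1/4}.\tag{1}$$
Positive constants $c,C$ depend only on $a,d,q,\alpha,\kappa$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$, and put
$$I=d\ln\frac dq+(1-d)\ln\frac{1-d}{1-q},\qquad W=\sqrt{Z\ln r}.$$

The error probability is $\varepsilon=\Pr\{w\ne1\}$. The subscripts T, R, and E denote tournament, random, and escort positioning.

## IV. Accuracy of the Positioning Algorithms

All four theorems assume (1) and are proved in the Appendix.

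**Theorem 1:** In the slippage environment,
$$\varepsilon_{\rm T}\asymp\frac{e^{-ZI}}{r},\qquad\varepsilon_{\rm R}\asymp\frac{e^{-ZI}}{r\sqrt Z},$$
and every positioning algorithm has $\varepsilon\le Ce^{-ZI}/r$. The upper bound on $\varepsilon_{\rm R}$ holds throughout $\mathcal E$.

**Theorem 2:** In every environment of $\mathcal E$, we have $\varepsilon_{\rm E}\le e^{-ZI-cW}$.

**Theorem 3:** The bound $\varepsilon\ge e^{-ZI-C\sqrt Z}$ holds for

- random positioning in every environment of $\mathcal E$;
- sorted positioning in the two-contender environment;
- tournament positioning in the equally spaced environment.

**Theorem 4:** In the slippage environment, every positioning algorithm has $\varepsilon\ge e^{-ZI-CW}$.

## V. Comparison of the Algorithms

Define the *worst-case gain* $\Gamma$ of an algorithm by $\sup_{\mathcal E}\varepsilon=e^{-ZI-\Gamma}$. Table I follows from the theorems.

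**TABLE I. Worst-case gain under (1)**

| Positioning | $\Gamma$ |
|---|---|
| Tournament | at most $\ln r+O(1)$ |
| Random | $\ln r+\frac12\ln Z+O(1)$ |
| Sorted | at most $C\sqrt Z$ |
| Escort | $\Theta(\sqrt{Z\ln r})$ |
| Best possible | $\Theta(\sqrt{Z\ln r})$ |

In the slippage environment, $\varepsilon_{\rm T}/\varepsilon_{\rm R}\asymp\sqrt Z$, which can be of order $r^{1/8}$. Since $\sqrt Z=o(W)$, escort positioning beats random positioning by a factor of at least $e^{cW}$ in each environment of $\mathcal E$. This factor exceeds every power of $r$. It beats tournament positioning by such a factor in both the slippage and the equally spaced environments.

These gains require no extra updating on a typical run. By Lemma 2(b), action 1 leads throughout with probability $1-o(1)$. The automaton then stops after exactly $n/2$ rewards and $n-m$ counter moves, whatever the positioning.

The simulations of [1] have $n/r^2$ between $1/16$ and $4$, but $r\le64$ and $Z=10$. Our asymptotic theorems do not apply at those sizes and do not contradict those data. We also do not claim that escort positioning beats tournament positioning in every environment.

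## VI. Conclusion

Tournament positioning keeps the highest seeds apart, but exposes the median seeds to the first leader. In the slippage environment and under (1), this makes it the least accurate positioning up to a constant factor. Escorting the highest seeds with the lowest ones attains the optimal order of worst-case gain. The constant in that gain, and the case of a bounded trial period, remain open.

## Appendix

Draw the responses of each action in advance, and let $\bar x_{i,k}$ be the mean of the first $k$ responses of action $i$. Let $S_i$ be its score, $X_i=S_i-dZ$, and $S_{(j)}$ the score of seed $j$. Let $\mathcal F_0$ denote the trial results, seeds, and positioning.

Iterations are counted from the end of the trial. Let $p_i(t)$ be the probability of selecting $i$ at iteration $t$, let $Y_i(t)$ count its selections, and let $\mu_i(t)=\sum_{s\le t}p_i(s)$. Without an argument, $Y_i$ and $\mu_i$ are the values at convergence. One selection changes an estimate by at most $1/Z$.

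Every deterministic time horizon used below is less than $n/2$, so it precedes convergence. "W.h.p." means with probability $1-o(1)$. By (1),
$$(\ln r)^3\le\sqrt Z=o(W),\qquad W=o(Z),\qquad W=o(r^{1/7}).$$

**Lemma 1:** Suppose that at most $t$ pushes have been made.

(a) Every action has $p_i\le15\max(1,t/m)/r$.

(b) Let $i$ lie in a subtree $B$ of height $h$, and let $t\le2^hm/4$. If every push into $B$ went to $i$, then $p_i\ge1/(2r)$. If $B$ has received at most $m$ pushes, then $p_i\le13/r$.

*Proof:* The number $rp_i$ is the product of the factors $2g(x)$ along the path to $i$, and $|2g(x)-1|\le|x|$.

In (a), the heights with $m_h<t$ contribute at most $\max(1,2t/m)$. The others contribute at most $\exp(\sum t/m_h)\le e^2$.

In (b), $\sum_{h'>h}t/m_{h'}\le1/2$, so the factors above $B$ have a product between $1/2$ and $e^{1/2}$. The factors inside $B$ have a product of at least 1 in the first case and at most $e^2$ in the second. ∎

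The next lemma collects standard tools; see [13] and [14, Ch. XII].

**Lemma 2:**

(a) Let $Y(t)$ be a sum of adapted indicators and $\mu(t)$ the sum of their conditional means. Then
$$\Pr\{\exists t:Y(t)\ge y,\ \mu(t)\le y/4\}\le e^{-y/2},$$
$$\Pr\{\exists t:Y(t)\le y,\ \mu(t)\ge4y\}\le e^{-y}.$$
In particular, for $0<b\le1$,
$$E[e^{-bY_i};\ \mu_i\ge M]\le2e^{-bM/4}.\tag{2}$$

(b) For $\epsilon>0$, the running means of a Bernoulli($p$) sequence satisfy $\Pr\{\exists k\ge k_1:\bar x_k\ge p+\epsilon\}\le e^{-2k_1\epsilon^2}$. The same holds for downward deviations.

(c) For $0\le\theta<p$, we have $\Pr\{\bar x_k>\theta\text{ for all }k\ge1\}\ge p-\theta$.

*Proof:* For (a) and (b), apply the maximal inequality to the nonnegative supermartingales $\exp(\lambda Y(t)-(e^\lambda-1)\mu(t))$, with $\lambda=\pm1$, and $\exp(4\epsilon k(\bar x_k-p)-2k\epsilon^2)$.

For (c), let $u_k$ be the probability that the walk $j(\bar x_j-\theta)$ is positive for $1\le j\le k$. By time reversal, $u_k$ is also the probability of a strict record at time $k$. A record raises the maximum by at most 1, so $k(p-\theta)\le u_1+\dots+u_k$. Divide by $k$ and let $k\to\infty$. ∎

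We use a change of measure, as is customary in bandit problems [15]. Let $P_0$ and $E_0$ refer to the same automaton with $d_1$ lowered to $d$. Let $V_i$ be the final number of rewards of action $i$, including the trial, minus $d(Z+Y_i)$. Put
$$\eta=\ln\frac{q(1-d)}{d(1-q)},\qquad\Lambda_i=e^{\eta V_i-IY_i}\ \ge\ e^{\eta X_i-(\eta+I)Y_i}.\tag{3}$$

**Lemma 3:** For every positioning algorithm,
$$\varepsilon=e^{-ZI}E_0[\Lambda_1;\ w\ne1],\tag{4}$$
and in the slippage environment
$$\varepsilon=\frac{e^{-ZI}}r\,E_0\sum_{i\ne w}\Lambda_i.\tag{5}$$
Moreover, throughout $\mathcal E$, with $b=\min(1,\eta,I/4)$,
$$\varepsilon\le Ce^{-ZI}E_0\big[e^{-b|X_1|-bY_1}\big]+e^{-cZ^2}.\tag{6}$$

*Proof:* The likelihood ratio of a complete run is $e^{-ZI}\Lambda_1$, which gives (4). In the slippage environment the actions are exchangeable under $P_0$, which gives (5).

During the last $m$ iterations, every counter on the winner's path is within $m$ steps of its final value. Hence
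$$p_w\ge\rho:=\prod_{h\ge1}\big(1-2^{-1-\alpha(h-1)}\big)>0$$
during those iterations, and $\mu_w\ge\rho m$. By Lemma 2(a) and (b), the probability that a suboptimal action wins with an estimate above $d+1/Z$ is at most
$$re^{-\rho m/4}+re^{-\rho m/(2Z^2)}\le e^{-cZ^2},$$
where we used $m\ge\kappa Z^4$.

In every other erroneous run, the final estimate of action 1 is at most $d+1/Z$, so $V_1\le1+Y_1/Z$. Thus $V_1\le-|V_1|+2+2Y_1/Z$. Since also $|X_1|\le|V_1|+Y_1$, for large $Z$ we obtain
$$\ln\Lambda_1\le2\eta-\eta|V_1|-IY_1/2\le2\eta-b|X_1|-bY_1.$$
Changing measure on these runs gives (6). ∎

Put $D=\lceil(\ln r)^{2.3}\rceil$, $T_0=\lceil r(\ln r)^{1.1}\rceil$, and $K'=\lceil r^{1/6}\rceil$. For a set $J$ of at least two actions, let $\mathcal C(J)$ consist of its members whose scores are within $D$ of the highest score in $J$. Write $\mathcal C$ when $J$ contains all the actions.

**Lemma 4:**

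(a) Uniformly in $J$, we have $E_0|\mathcal C(J)|\le1+o(1)$. In particular, $|\mathcal C|=1$ w.h.p. under $P_0$.

(b) There is a constant $\delta>0$ such that, with $P_0$-probability at least $1-\exp(-r^{1/7})$,
$$S_{(K')}\ge S_{(K)}+\delta W,\qquad S_{(r-K^2)}+\delta W\le S_{(r/2)}\le dZ+2\sqrt Z.\tag{7}$$

*Proof:* Let $S$ be binomial with parameters $Z$ and $p\in[a,d]$. Then $\Pr\{|S-Zp|>2W\}\le2r^{-8}$. For $|k-Zp|\le3W$, the ratio of consecutive point probabilities is
$$\frac{(Z-k)p}{(k+1)(1-p)}=1+O(W/Z).$$
Shifting the values within $2W$ of $Zp$ gives, for integers $x$ and $0\le j\le W$,
$$\Pr\{S\ge x+j\}\ge e^{-C_0jW/Z}\big(\Pr\{S\ge x\}-2r^{-8}\big).\tag{8}$$
The analogous inequality holds for lower tails.

(a) Let $M_i$ be the highest score in $J\setminus\{i\}$. Condition on $M_i$ and use (8) with $j=D+1$. Since $DW/Z\to0$,
$$P_0\{S_i\ge M_i-D\}\le(1+o(1))P_0\{S_i>M_i\}+2r^{-8}.$$
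Now sum over $i\in J$, noting that the events $\{S_i>M_i\}$ are disjoint.

(b) Take $j=\lceil\delta W\rceil$, with $\delta<1/2$ so small that $e^{-C_0jW/Z}\ge r^{-1/20}$. Let $\nu(x)$ count the scores that are at least $x$. If the first inequality of (7) fails, some $x\in\{0,\dots,Z\}$ satisfies both $\nu(x)\ge K$ and $\nu(x+j)<K'$.

If $E_0\nu(x)\le K/4$, the first event has probability at most $e^{-K/2}$ by Lemma 2(a). Otherwise (8) gives $E_0\nu(x+j)\ge4K'$, and the second has probability at most $e^{-K'}$. Sum over $x$.

The second inequality of (7) follows in the same way, using ranks $K^2+1$ and $r/2+1$ from the bottom. The third follows from Lemma 2(a), because $P_0\{X_i>2\sqrt Z\}\le e^{-8}$ for each $i$. ∎

**Lemma 5:** Conditionally on $\mathcal F_0$ and on any of the responses, all pushes in the first $T_0$ iterations go to $\mathcal C$, except with probability at most $r^{-3}$.

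*Proof:* Lemma 1(a) gives $\mu_i(T_0)\le15T_0^2/n\le D/8$. By Lemma 2(a), all $Y_i(T_0)<D/2$, except with probability at most $re^{-D/4}$. In that case no action outside $\mathcal C$ can catch up with seed 1. ∎

Put $\theta=d-1/(2Z)$, and call action $i$ a *guard* if $\bar x_{i,k}>\theta$ for all $k\ge Z$. A similar use of a running minimum as a barrier appears in the analysis of greedy selection by Li, Fan, and Hong [16]. When a guard exists, an action with estimate at most $\theta$ cannot lead. This yields the following observation.

**(F)** *If a guard exists and a subtree is frozen while all its estimates are at most $\theta$, then none of its members is selected again, and none wins.*

Call action $i$ *ordinary* if $\bar x_{i,k}$ is within $2W/Z$ of its $P_0$-mean for all $k\ge Z$. By Lemma 2(b), this fails with $P_0$-probability at most $2r^{-8}$.

Let $k_0=\lceil Z(\ln r)^2\rceil$. Let $\mathcal L$ be the event that action 2 is a guard and
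$$d+3W/Z<\bar x_{2,k}<d+7W/Z\qquad(Z\le k\le k_0).\tag{9}$$

**Lemma 6:** We have $P_0(\mathcal L)\ge e^{-C\sqrt Z}$. Furthermore, let $T=O(rW)$, and condition on any responses for which $\mathcal L$ holds. Then $p_2=o(1)$ up to iteration $T$. Except with probability at most $e^{-Z}$, the estimate of action 2 stays in the interval (9) up to that iteration, so that no ordinary action leads.

*Proof:* If action 2 had reward probability $d'=d+5W/Z$, then (9) would hold w.h.p. On (9), the log-likelihood ratio of $d'$ against $d$ for the first $k_0$ responses is at most
$$k_0(\bar x_{2,k_0}-d)\ln\frac{d'(1-d)}{d(1-d')}=O(k_0W^2/Z^2)=O((\ln r)^3).$$
Thus (9) has $P_0$-probability at least $e^{-C\sqrt Z}$. By Lemma 2(c), the running means of the later responses all exceed $\theta$ with probability at least $1/(2Z)$. This proves the first claim.

Lemma 1(a) gives $p_2=O(W/r)$ and $\mu_2(T)=O(W^2)=o(k_0)$. By Lemma 2(a), $Y_2(T)<k_0-Z$ except with probability at most $e^{-Z}$. ∎

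### Proof of Theorem 1

*Upper bounds.* Let $H(i,j)$ be the height of the lowest common ancestor of actions $i$ and $j$. Let $h$ be the height of the largest subtree that contains action 1 and no member of $\mathcal C\setminus\{1\}$. Outside the exceptional event of Lemma 5, Lemma 1(b) gives
$$\mu_1\ge\min(T_0,2^hm/4)/(2r).$$
It follows from (2) that
$$E_0[e^{-bY_1}\mid\mathcal F_0]\le2\Phi+3r^{-3},\qquad\Phi=\sum_{j\in\mathcal C\setminus\{1\}}\exp\big(-c2^{H(1,j)}\big).$$
For each $j$,
$$\sum_{i\ne j}\exp\big(-c2^{H(i,j)}\big)=\sum_{\ell=1}^N2^{\ell-1}e^{-c2^\ell}\le C.\tag{10}$$

In the slippage environment, exchangeability, (10), and Lemma 4(a) give $E_0\Phi\le CE_0|\mathcal C|/r\le C/r$ for every positioning. Hence $\varepsilon\le Ce^{-ZI}/r$ by (6).

Now consider random positioning in any environment of $\mathcal E$. The set $\mathcal C\setminus\{1\}$ is contained in $\mathcal C(\{2,\dots,r\})$. The latter set, $X_1$, and the positions of the actions are independent. Binomial point probabilities are $O(1/\sqrt Z)$, so $E_0e^{-b|X_1|}\le C/\sqrt Z$. Therefore $E_0[e^{-b|X_1|}\Phi]\le C/(r\sqrt Z)$, and (6) gives the upper bound on $\varepsilon_{\rm R}$.

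*Lower bounds.* Work under $P_0$ in the slippage environment. For random positioning, let $U$ be the sibling leaf of seed 1. For tournament positioning, let $U$ be the pair of seeds $r/2$ and $r/2+1$. In either case, $U$ is frozen if the first $2m$ pushes go to seed 1. Let $\mathcal A$ be the event that $|\mathcal C|=1$ and $|X_i|\le2$ for all $i\in U$.

W.h.p. at least $cr/\sqrt Z$ actions have $|X_i|\le2$. Thus $P_0(\mathcal A)\ge c/\sqrt Z$ for random positioning.

The median of the binomial distribution lies between $\lfloor dZ\rfloor$ and $\lceil dZ\rceil$ [17]. Each of the events $X_i\le2$ and $X_i\ge-2$ therefore has probability at least $1/2+c/\sqrt Z$. Since $Z=o(r)$, w.h.p. each occurs for more than $r/2$ actions. Thus $P_0(\mathcal A)\to1$ for tournament positioning.

Fix an outcome of $\mathcal F_0$ in $\mathcal A$. Let $j_0=\lceil3/d\rceil$, let $y_0\ge j_0$ be a constant chosen below, and put $T=\lceil16m/d\rceil$. Condition on the next $y_0$ responses of each member of $U$ being penalties, an event of probability at least $(1-d)^{2y_0}$. The following then hold.

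1) Each member of $U$ is selected at least $j_0$ times in the first $m/4$ iterations, with joint probability at least a constant $c_1>0$ independent of $y_0$. To see this, split these iterations into $2j_0$ nearly equal intervals, and use $p_i\ge1/(2r)$ from Lemma 1(b) with $h=0$.

2) By Lemma 1(a), $p_i\le C/r$ up to iteration $T$, so $\mu_i(T)\le C$. Choose $y_0$ so large that $Y_i(T)\le y_0$ for all $i\in U$, except with probability at most $c_1/4$.

3) Each of the first $T$ iterations gives a reward with conditional probability at least $d/2$. By Lemmas 2(a) and 5, w.h.p. these iterations contain at least $2m$ pushes, all to seed 1.

All three events occur with probability at least $c_1/2$. In that case $U$ is frozen at time $T$, and its estimates are at most $d-1/(Z+y_0)\le\theta$. If a guard exists, (F) and (3) show that the members of $U$ lose and have $\Lambda_i\ge c$.

By Lemma 2(c), the unconditional probability that no guard exists is at most $e^{-r/(2Z)}=o(1/\sqrt Z)$. Hence (5) gives $\varepsilon\ge cP_0(\mathcal A)e^{-ZI}/r$, which proves both lower bounds. ∎

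### Proof of Theorem 2

Work under $P_0$. Put $y=\delta W/3$ and $T=\lfloor ry/52\rfloor$. For large $r$, we have $T\le Km/4$ and $T<K'm$. Let $\mathcal B$ be the event that $Y_i(t)\ge y$ and $\mu_i(t)\le y/4$ for some $i$ and $t$. Then $P_0(\mathcal B)\le re^{-y/2}$.

Assume that (7) holds and $\mathcal B$ does not occur. By Lemma 1(b), at any time up to $T$, an action whose block has received at most $m$ pushes has been selected fewer than $y$ times. We distinguish three cases.

*Case 1: Action 1 is an escort.* By (7), $X_1\le2\sqrt Z-\delta W\le-\delta W/2$.

*Case 2: Action 1 is neither an escort nor a principal.* We claim that all pushes up to time $T$ go into the principals' blocks. Otherwise consider the first one that does not, and let it go to action $j$. The block of $j$ has received no earlier push. Since $T<K'm$, the block of some action $i$ among seeds $1,\dots,K'$ has received at most $m$ pushes. Both $i$ and $j$ have therefore been selected fewer than $y$ times. But $S_i\ge S_j+3y$ by (7), so $j$ cannot lead. This proves the claim, and Lemma 1(b) gives $\mu_1\ge T/(2r)\ge y/105$.

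*Case 3: Action 1 is a principal.* If no escort in its block is pushed by time $T$, then again $\mu_1\ge y/105$. Otherwise let the first such push go to escort $j$ at time $\sigma$. All earlier pushes into the block went to action 1, so $p_j(t)\le p_1(t)$ for $t\le\sigma$. By (7), $S_1\ge S_j+3y$, and hence $Y_1(\sigma)+Y_j(\sigma)\ge3y$. One of these counts is at least $y$. Since $\mathcal B$ does not occur and $\mu_j(\sigma)\le\mu_1(\sigma)$, we get $\mu_1\ge y/4$.

Combining the cases with (2),
$$E_0\big[e^{-b|X_1|-bY_1}\big]\le e^{-r^{1/7}}+re^{-y/2}+e^{-b\delta W/2}+2e^{-by/420}\le e^{-cW}.$$
The theorem follows from (6). ∎

### Proof of Theorem 3

Work under $P_0$, conditionally on responses of action 2 that satisfy $\mathcal L$. Let $0<\gamma\le a/(108\kappa)$ and $A>0$ be constants, and let $2^j\le\gamma\sqrt Z$. Let $\mathcal A$ be the event that

- action 1 lies in a subtree $U$ of height $j$ whose sibling contains action 2;
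- $X_i\le-2\sqrt Z$ for all $i\in U$, and $X_1\ge-A\sqrt Z$.

We first show that it suffices for $\mathcal A$ to have probability at least $r^{-2}$.

Put $T=\lceil2^{j+3}m/a\rceil$. By Lemmas 2 and 6, except with probability $O(r^{-7})$, all actions other than 2 are ordinary and the first $T$ iterations contain at least $2^jm$ pushes, all to action 2. Here we used that each iteration gives a reward with conditional probability at least $a/2$.

On $\mathcal A$, these pushes freeze $U$. Until they do, the counters inside $U$ are zero, and the counter of its parent does not favor $U$. The higher counters multiply $rp_i$ by at most $\exp(\sum_{h\ge j+2}2^jm/m_h)\le3$. Thus $\mu_i(T)\le3T/r\le\sqrt Z/4$ for $i\in U$. Except with probability at most $re^{-\sqrt Z/2}$, all members of $U$ then have $Y_i(T)<\sqrt Z$, and so their estimates are at most $\theta$.

By (F) and (3), with probability at least $r^{-2}/2$ we have $w\ne1$ and $\Lambda_1\ge e^{-C\sqrt Z}$. Lemma 6 and (4) give the asserted bound. It remains to estimate the probability of $\mathcal A$.

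*Random and sorted positioning.* Take $j=0$ and $A=3$. The event $-3\sqrt Z\le X_1\le-2\sqrt Z$ has probability at least $c$. Under random positioning, actions 1 and 2 are independently siblings with probability $1/(r-1)$. In the two-contender environment they are w.h.p. the first two seeds, which sorted positioning makes siblings.

*Tournament positioning.* Choose $2^j\in[\gamma\sqrt Z/2,\gamma\sqrt Z]$, and put $k=r/2^j$. Let $s$ be the $(k-1)$th highest score among actions $2,\dots,r$.

In the equally spaced environment, summing Hoeffding's bound shows that the expected number of actions $i\ge3$ with $X_i>-2\sqrt Z$ is at most $C_1r/\sqrt Z$, where $C_1$ depends only on $d-a$. Take $\gamma\le1/(8C_1)$. By Markov's inequality, $s\le dZ-2\sqrt Z$ with probability at least $6/7$.

Put $A=8/\gamma+1$. By Chebyshev's inequality, each of the actions $3,\dots,4k+2$ has $X_i\ge-A\sqrt Z$ with probability at least $3/4$. Thus $s\ge dZ-A\sqrt Z$ w.h.p. Also, w.h.p. action 2 outscores all of $3,\dots,r$.

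Given these events, the local limit theorem gives $S_1=s$ with probability at least $c/\sqrt Z$. The random tie-breaking then gives action 1 seed $k$ with probability at least $1/r$. By Section II-B, action 1 is then the best seed of the required subtree $U$. Hence $\mathcal A$ has probability at least $c/(r\sqrt Z)\ge r^{-2}$. ∎

### Proof of Theorem 4

Work under $P_0$, conditionally on responses of action 2 that satisfy $\mathcal L$. W.h.p. all other actions have $|X_i|\le2W$, and at least $r/4$ of them have $X_i\le-1$. Using $\mathcal F_0$, choose an action $v$ with $X_v\le-1$ whose $K$-leaf subtree $B$ does not contain action 2. Let $u$ be the sibling of $v$. Put
$$y_1=\lceil17W/(1-d)\rceil,\qquad y=500y_1,\qquad T=9ry_1.$$
For large $r$, we have $y\le Z$ and $T\le Km/4$.

Condition further on the next $y$ responses of $u$ being rewards and the next $y$ responses of $v$ being penalties. This event has probability $(d(1-d))^y\ge e^{-CW}$, independently of $\mathcal F_0$ and the other actions' responses.

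Let $\sigma$ be the time of the $m$th push into $B$, or $T$ if that is earlier. Lemma 1(b) gives $\mu_u(\sigma),\mu_v(\sigma)\le117y_1\le y/4$. Thus w.h.p. $Y_u(\sigma),Y_v(\sigma)<y$. Also, w.h.p. all actions other than $2,u,v$ are ordinary, and the conclusion of Lemma 6 holds. On these events every push up to time $\sigma$ goes to action 2 or to $u$, so $p_u\ge1/(2r)$ up to that time.

Suppose that $B$ receives fewer than $m$ pushes by time $T$. Then $\mu_u(8ry_1)\ge4y_1$, so $Y_u(8ry_1)\ge y_1$ outside an event of probability $o(1)$. From then until $T$, the estimate of $u$ is at least
$$d+\frac{-2W+17W}{2Z}>d+\frac{7W}Z.$$
Hence $u$ receives every push in the remaining $ry_1$ iterations. Each of them gives a reward with conditional probability at least $d/2$, so they contain more than $m$ pushes outside an event of probability $o(1)$. The supposition therefore has probability $o(1)$.

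It follows that w.h.p. $u$ has received $m$ pushes by time $\sigma$ and $v$ has received none. Then $v$ is frozen with an estimate of at most $d-1/Z$. By (F) and (3), $v\ne w$ and $\Lambda_v\ge e^{-CW}$. Removing the conditioning and using (5) and Lemma 6,
$$\varepsilon\ge\frac{e^{-ZI}}{2r}\,P_0(\mathcal L)\,(d(1-d))^y\,e^{-CW}\ge e^{-ZI-C'W}.\qquad∎$$
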